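# Existence of Local Minimizers of Prescribed Radius for Coercive Non-Convex First-Order Image Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scalar energies $\int_\Omega [W(\nabla q)-g\cdot\nabla q+\frac{\mu}{2}(q-f)^2]\,dx$ with $\mu>0$ in dimension $n\ge2$. The potential $W$ is continuous and has two-sided growth of order $m\ge 2$, and its convex envelope is differentiable wherever it lies below $W$. Such energies may have no minimizer. We give a necessary and sufficient condition on $W$ for the existence, for all data, of a function with two properties: it is minimal against all perturbations with gradient at most $r$, and any other perturbation gains at most $\varepsilon$ times the measure of the set where its gradient exceeds $r$. We compute the critical value of $r$ for nondecreasing isotropic potentials, and for potentials whose contact points with each supporting plane are affinely independent. In its non-convex range, the image fusion model of Yang, Huang and Zhu can fail to have a minimizer. For all square-integrable images, however, it has strict $W^{1,\infty}$-local minimizers of a fixed radius with energies arbitrarily close to the infimum.

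**AMS subject classifications:** 49J45, 49K20, 35J62, 94A08

**Key words:** Non-convex variational model, local minimizer, image fusion, monotone graph, Baire category.

## 1. Introduction

Non-convex regularizers are used in image processing because they smooth small variations while penalizing edges only weakly. For image restoration, Zhu [22] introduced the potential

$$\phi_a(t)=\begin{cases} t^2/(2a), & 0\le t\le a,\\ a\ln (t/a)+a/2, & t>a.\end{cases}$$

Yang, Huang and Zhu [20] added a small quadratic term in order to obtain existence. They fuse an infrared image $u$ and a visible image $v$ into $q+v$, where $q$ is meant to minimize

$$E(q)=\int_\Omega\big[\phi_a(|\nabla q|)+\eta|\nabla q|^2\big]dx+\frac\lambda2\int_\Omega q^2dx+\frac\alpha2\int_\Omega\big(q-(u-v)\big)^2dx. \tag{1.1}$$

They also observe that their algorithm may return only a local solution.

The quadratic term does not guarantee a global minimizer. The proof of [20, Theorem 2.3] shows that $E$ and its relaxation have the same infimum, but this infimum need not be attained (Corollary 4.1(b)). We therefore ask whether such a model always has *local* minimizers, how large their neighborhoods of minimality are, and how low their energy can be. The direct method does not answer this, since minimizing sequences can oscillate inside a $W^{1,\infty}$-ball.

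Earlier existence results fall into three groups.

The first concerns global minimizers for special data. Cellina [2] and Friesecke [8] characterized attainment for affine boundary values without lower-order terms, and Krömer [12] treated radially symmetric problems. Chipot *et al.* [3] and [20, Theorem 2.2] treated one-dimensional signals.

The second concerns local minimizers. These are well understood in one dimension [1, 7] and for discrete images [17]. In higher dimensions, irregular local minimizers have been constructed for specially designed vectorial integrands [11, 16].

The third concerns weak solutions of non-monotone equations, obtained by convex integration under structural conditions on the flux [9, 13, 19]. The closest of these works is that of Kim and Yan [9]. For smooth initial data and an isotropic flux with one backward interval, they construct parabolic solutions whose gradients lie on the two increasing branches.

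We know of no published criterion for the existence of local minimizers for arbitrary data when $n\geq2$. We call $q$ an $(r,\varepsilon)$*-minimizer* if

$$E(q+\varphi)\ \ge\ E(q)-\varepsilon\,\big|\{|\nabla\varphi|>r\}\big|\quad\text{for every admissible variation }\varphi. \tag{1.2}$$

With $\varepsilon=\infty$ and $\infty\cdot0=0$, this says that $q$ is a weak local minimizer of radius $r$. With $\varepsilon<\infty$, it also gives $E(q)\le\inf E+\varepsilon|\Omega|$. The inequality resembles the stability condition for rate-independent phase transitions [14], but it involves no prescribed phases.

Our results hold for scalar functions in dimension $n\ge2$, with a quadratic fidelity term, under assumptions (W1)–(W2) of Section 2. The case $\varepsilon=\infty$ also requires (W3).

- We prove that $(r,\varepsilon)$-minimizers exist for all data if and only if $W$ satisfies a finite-dimensional condition (H). Equivalently, it suffices that they exist for affine images and constant loads (Theorem 3.1).
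- We compute the supremum of the radii $r$ that work for every $\varepsilon>0$ in two classes: nondecreasing isotropic potentials, and potentials with affinely independent contact sets (Theorems 4.1 and 4.2).
- For (1.1) with $0<\eta<1/(2a)$, this critical radius is the length of the interval on which the potential differs from its convex envelope (Corollary 4.1).

Section 2 introduces (H) and proves that it is necessary. Section 3 proves that it is sufficient. Section 4 computes the critical radius and treats the fusion model, and Section 5 concludes.

## 2. A first-order model and its local minimizers

Fix a bounded Lipschitz domain $\Omega\subset\mathbb R^n$ with $n\ge2$, and numbers $\mu>0$ and $2\le m<\infty$. Put $m'=m/(m-1)$. We consider

$$E(q)=\int_\Omega\Big[W(\nabla q)-g\cdot\nabla q+\frac\mu2(q-f)^2\Big]dx,\qquad q\in\mathcal A=q_0+V. \tag{2.1}$$

The *data* are $f\in L^2(\Omega)$, $g\in L^{m'}(\Omega;\mathbb R^n)$, $q_0\in W^{1,m}(\Omega)$, and the choice of $V=W^{1,m}(\Omega)$ or $V=W_0^{1,m}(\Omega)$. The norm of $V$ is $\|\varphi\|_2+\|\nabla\varphi\|_m$. Up to an additive constant, (1.1) is the case $m=2$, $g=0$, $\mu=\lambda+\alpha$ and $f=\alpha(u-v)/\mu$.

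Let $W^*$ be the Legendre transform of $W$, and $W^{**}$ its convex envelope. We always assume:

**(W1)** $W$ is continuous, and $c|p|^m-C\le W(p)\le C(1+|p|^m)$ for some $c,C>0$.

**(W2)** $W^{**}$ is differentiable at every point of $D=\{W^{**}<W\}$.

We fix $r\in(0,\infty)$ and $\varepsilon\in(0,\infty]$. Only when $\varepsilon=\infty$, we also assume:

**(W3)** $W\in C^1$, $|\nabla W(p)|\le C(1+|p|^{m-1})$ and $\nabla W(p)\cdot p\ge c|p|^m-C$.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $z=(p,\sigma)$ | a state in $\mathbb R^n\times\mathbb R^n$ (gradient and flux) |
| $S(p)$ | the fiber $\{\sigma:(p,\sigma)\in S\}$ of a set of states $S$ |
| $Q(z)$ | the quadratic form $p\cdot\sigma$ |
| $e(z)$ | the excess $W(p)+W^*(\sigma)-p\cdot\sigma\ge0$ |
| $C_\sigma$ | the contact set $\operatorname{argmin}_p[W(p)-\sigma\cdot p]=\{p:e(p,\sigma)=0\}$ |
| $\Gamma$ | the graph of $\partial W^{**}$ |

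A set $S$ is *monotone* if $Q(z-z')\ge0$ for all $z,z'\in S$. The graph $\Gamma$ is maximal monotone. Since $W$ is superlinear,

$$\Gamma=\{(p,\sigma):p\in\operatorname{co}C_\sigma\}. \tag{2.2}$$

Condition (W2) is automatic in two cases. Suppose first that $W$ is differentiable. Write $p=\sum\lambda_ic_i$ as a convex combination with positive weights and $W^{**}(p)=\sum\lambda_iW(c_i)$. Every $\sigma\in\Gamma(p)$ then has $c_1\in C_\sigma$, so $\sigma=\nabla W(c_1)$. Suppose next that $W(p)=\psi(|p|)$ with $\psi$ nondecreasing. Then $0\notin D$, and $W^{**}$ is an affine function of $|p|$ near each point of $D$.

The pointwise counterpart of (1.2) is the set of *stable states*

$$K=K_{r,\varepsilon}=\big\{(p,\sigma):\ W(p+\xi)\ge W(p)+\sigma\cdot\xi-\varepsilon\mathbf 1_{\{|\xi|>r\}}\ \text{ for all }\xi\in\mathbb R^n\big\}.$$

This set is closed, has convex fibers and contains $\{e=0\}$. For finite $\varepsilon$ it is contained in $\{e\le\varepsilon\}$. Hence (W1), or (W3) when $\varepsilon=\infty$, gives constants $c_1,C_1>0$, independent of $r$, such that

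$$K\subset Z:=\big\{z:\ c_1(|p|^m+|\sigma|^{m'})\le Q(z)+C_1\big\}. \tag{2.3}$$

On $Z$ we have $|\sigma|^{m'}\le C(1+|p|^m)$. Moreover, uniformly for $w$ in bounded sets,

$$Q(z-w)\to+\infty\quad\text{as }|z|\to\infty,\ z\in Z. \tag{2.4}$$

For $q\in L^2$ and $\sigma\in L^{m'}$, define $\ell_{q,\sigma}\in V^*$ by

$$\ell_{q,\sigma}(\varphi)=\int_\Omega\big[(\sigma-g)\cdot\nabla\varphi+\mu(q-f)\varphi\big]dx .$$

A pair $(q,\sigma)$ with $q\in\mathcal A$ and $\ell_{q,\sigma}=0$ is called an *equilibrium*. Its *state field* is $(\nabla q,\sigma)$.

**Lemma 2.1.** *A function $q\in\mathcal A$ is an $(r,\varepsilon)$-minimizer if and only if there is an equilibrium $(q,\sigma)$ with $(\nabla q,\sigma)\in K$ a.e. In that case*

$$E(q+\varphi)\ge E(q)+\frac\mu2\|\varphi\|_2^2-\varepsilon\big|\{|\nabla\varphi|>r\}\big|\qquad\text{for all }\varphi\in V. \tag{2.5}$$

*Proof.* For an equilibrium,

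$$E(q+\varphi)-E(q)=\int_\Omega\big[W(\nabla q+\nabla\varphi)-W(\nabla q)-\sigma\cdot\nabla\varphi\big]dx+\frac\mu2\|\varphi\|_2^2 .$$

If its states lie in $K$, this gives (2.5) and hence (1.2).

Conversely, suppose that (1.2) holds with $\varepsilon<\infty$. For $0<s<r$, choose a continuous function $\zeta_s$ with values in $[0,1]$ that equals $0$ on $[0,s]$ and $1$ on $[r,\infty)$. Then $q$ is a global minimizer of (2.1) with $W$ replaced by

$$G(x,p)=W(p)+\varepsilon\zeta_s(|p-\nabla q(x)|).$$

We use the scalar relaxation theorem for Carathéodory integrands with the growth (W1) [4, Chapter 9; 6, Chapter X]. It says that each $\tilde q\in W^{1,m}$ is the weak limit of functions $\tilde q_j\in\tilde q+W_0^{1,m}$ with $\int G(x,\nabla\tilde q_j)\to\int G^{**}(x,\nabla\tilde q)$. The other terms of $E$ are weakly continuous. Therefore $q$ minimizes the convexified functional, and $G^{**}(x,\nabla q)=W(\nabla q)$ a.e.

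The optimality condition for this continuous convex functional gives an equilibrium $(q,\sigma_s)$ with $\sigma_s\in\partial G^{**}(x,\nabla q)$. Thus $(\nabla q,\sigma_s)\in K_{s,\varepsilon}$ a.e. By (2.3), the fields $\sigma_s$ are bounded in $L^{m'}$. As $s\uparrow r$, the closed convex sets $K_{s,\varepsilon}(p)$ decrease to $K(p)$. Any weak cluster point of $\sigma_s$ is therefore the required flux.

Now let $\varepsilon=\infty$. Lipschitz variations are dense in $V$, so the first variation shows that $(q,\nabla W(\nabla q))$ is an equilibrium. Fix $|\xi|<r$ and $0<t<1/2$. In any ball in $\Omega$, take finer and finer compactly supported sawtooth variations with $|\nabla\varphi|\le r$, whose gradients equal $\xi$ and $-t\xi/(1-t)$ in asymptotic proportions $t$ and $1-t$. Since the ball is arbitrary, (1.2) yields

$$tW(\nabla q+\xi)+(1-t)W\Big(\nabla q-\frac{t\xi}{1-t}\Big)\ge W(\nabla q)\quad\text{a.e.}$$

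Use a countable dense set of pairs $(t,\xi)$ and let $t\downarrow0$. This gives $(\nabla q,\nabla W(\nabla q))\in K$ a.e. □

Our criterion is the following.

**(H)** *For every $z^*\in\Gamma\setminus K$ there is $z\in K$ with $Q(z-z^*)<0$.*

This is a hysteresis condition: each state of the relaxed law that is not stable must violate monotonicity with some stable state.

**Theorem 2.1.** *If (H) fails, then $E$ has no $(r,\varepsilon)$-minimizer for $V=W^{1,m}(\Omega)$, some affine $f$ and some constant $g$.*

*Proof.* Let $z^*=(p^*,\sigma^*)\in\Gamma\setminus K$ satisfy $Q(z-z^*)\ge0$ for all $z\in K$. Take $f(x)=p^*\cdot x$ and $g=\sigma^*$. Suppose that $(q,\sigma)$ is an equilibrium whose state field $z$ lies in $K$. Testing with $\varphi=q-f$ gives

$$\int_\Omega Q(z-z^*)\,dx+\mu\|q-f\|_2^2=0,$$

so $q=f$. Testing with linear functions then shows that $\sigma$ has mean value $\sigma^*$. Since $K(p^*)$ is closed and convex, $z^*\in K$, a contradiction. Lemma 2.1 completes the proof. □

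## 3. Existence of local minimizers

We first construct an explicit maximal monotone graph through any given state. Solving the equation with these graphs corrects approximate solutions to exact equilibria. We then study the corrections at a point where weak convergence of gradients implies strong convergence.

The use of such points of continuity belongs to the Baire category method [5], in the form developed by Kirchheim [10]. The oscillations in Lemma 3.5 are the usual div–curl plane waves [18]. We also use Minty's theorem [15]: a monotone set is maximal if and only if $\pi(p,\sigma)=p+\sigma$ maps it onto $\mathbb R^n$, and the inverse of $\pi$ on the set is then Lipschitz.

A segment $[z_0,z_1]$ is *null* if $Q(z_1-z_0)=0$. For every $w$, the function $Q(\cdot-w)$ is affine on null segments. A *laminate* with barycenter $z$ is a probability measure obtained from $\delta_z$ in finitely many steps. Each step splits an atom between the ends of a null segment through it, preserving the barycenter.

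Let $\Lambda$ be the set of barycenters of laminates supported in $K$. It contains every null segment whose ends lie in $\Lambda$. The set $Z$ has the same property, because the function defining it is convex on null segments. Together with (2.2), this gives

$$K\cup\Gamma\subset\Lambda\subset Z .$$

More precisely, each point of $\Gamma$ is the barycenter of a laminate supported in $\{e=0\}$.

For $w\in Z$, let $\Gamma_w$ consist of all states

$$z=(1-t)w+ty,\qquad y\in\Gamma, \tag{3.1}$$

such that either $t=1$ and $Q(y-w)\ge0$, or $0\le t\le1$ and $Q(y-w)=0$.

**Lemma 3.1.** *The set $\Gamma_w$ is maximal monotone, contains $w$, lies in $Z$ and has nonempty fibers. If $w\in\Lambda$, then $\Gamma_w\subset\Lambda$. If $w\in\Gamma$, then $\Gamma_w=\Gamma$. The set of triples $(w,z,t)$ occurring in (3.1) is closed.*

*Proof.* A state $y\in\Gamma$ with the same gradient component as $w$ satisfies $Q(y-w)=0$, so $w\in\Gamma_w$. The inclusions in $Z$ and $\Lambda$ follow from their stability under null segments. The set of triples is closed because, by (2.4), the states $y$ with $Q(y-w)=0$ stay bounded when $w$ does.

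The set $\{w\}\cup\{y\in\Gamma:Q(y-w)\ge0\}$ is monotone, and $\Gamma_w$ is obtained from it by adding null segments. The function $Q(z-z')$ is affine along null segments in each argument separately. Hence $\Gamma_w$ is monotone.

Let $y(\xi)\in\Gamma$ be determined by $\pi(y(\xi))=\xi$. We show that every $\xi\neq\pi(w)$ lies in $\pi(\Gamma_w)$. This is clear if $Q(y(\xi)-w)\ge0$. Otherwise, (2.4) and continuity give $s>1$ for which $y=y\big(\pi(w)+s(\xi-\pi(w))\big)$ satisfies $Q(y-w)=0$. The point (3.1) with $t=1/s$ is then mapped to $\xi$. So $\Gamma_w$ is maximal. If $w\in\Gamma$, then $\Gamma\subset\Gamma_w$, and the maximality of $\Gamma$ gives equality.

Finally, fix $p$. For each $s>0$, Minty's theorem gives $(p_s,\sigma_s)\in\Gamma_w$ with $p_s+s\sigma_s=p$. Since $p_s\cdot\sigma_s\le p\cdot\sigma_s$, these states are bounded by (2.3). Any cluster point as $s\downarrow0$ lies in $\Gamma_w$ and has gradient component $p$. □

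A field is called *simple* if it is measurable and takes finitely many values.

**Lemma 3.2.** *For every simple $w:\Omega\to Z$ there is an equilibrium with $(\nabla q(x),\sigma(x))\in\Gamma_{w(x)}$ a.e.*

*Proof.* To $\varphi\in V$, assign the set of all functionals $\ell_{q_0+\varphi,\sigma}$ with $\sigma(x)\in\Gamma_{w(x)}(\nabla q_0+\nabla\varphi)$ a.e. This operator is monotone. Its values are convex, and they are nonempty because the selection of least norm is measurable. By the definition of $Z$, it is bounded on bounded sets and coercive.

Its graph is sequentially closed for strong convergence in $V$ and weak convergence in $V^*$. Indeed, the monotonicity inequalities against fixed points of the finitely many graphs pass to the limit, and those graphs are maximal.

An everywhere defined monotone operator with these properties is maximal monotone, and a coercive maximal monotone operator on a reflexive space is onto [21, Chapter 32]. Thus its range contains zero. □

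Let $\mathcal H=L^m(\Omega;\mathbb R^n)\times L^{m'}(\Omega;\mathbb R^n)$. For $w=(p,\sigma)\in\mathcal H$ and $q\in L^2$, define the defect

$$\Delta(w,q)=\min_{\tilde q\in\mathcal A}\big(\|\tilde q-q\|_2+\|\nabla\tilde q-p\|_m\big)+\|\ell_{q,\sigma}\|_{V^*}.$$

It is Lipschitz on $\mathcal H\times L^2$. It vanishes exactly when $(q,\sigma)$ is an equilibrium with state field $w$.

**Lemma 3.3.** *Let $w\in\mathcal H$ take values in $Z$, and let $\Delta(w,q)\le1$. Then $\|w\|_{\mathcal H}+\|q\|_2\le C$. If $(q',\sigma')$ is an equilibrium whose state field $z'$ takes values in $Z$, then*

$$\int_\Omega Q(z'-w)\,dx+\mu\|q'-q\|_2^2\le C\Delta(w,q). \tag{3.2}$$

*Here $C$ does not depend on $w,q,z'$ or $q'$.*

*Proof.* Let $\tilde q$ attain the minimum in the definition of $\Delta(w,q)$. Evaluating $\ell_{q,\sigma}$ at $\tilde q-q_0$ gives

$$\int_\Omega Q(w)\,dx+\mu\|q\|_2^2\le C\big(1+\|w\|_{\mathcal H}+\|q\|_2\big).$$

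The definition of $Z$ now yields the bound, which applies to $(z',q')$ as well. Evaluating $\ell_{q',\sigma'}-\ell_{q,\sigma}$ at $q'-\tilde q$ gives

$$\int_\Omega\big[(\sigma'-\sigma)\cdot(\nabla q'-\nabla\tilde q)+\mu(q'-q)(q'-\tilde q)\big]dx\le C\Delta(w,q).$$

Replacing $\nabla\tilde q$ by $p$ and $\tilde q$ by $q$ changes the left side by at most $C\Delta(w,q)$. □

**Lemma 3.4.** *Assume (H). For $w\in\Lambda$ and $\kappa>0$, put*

$$S_{w,\kappa}=\{y\in\Gamma:Q(y-w)\ge\kappa\}\subset\Gamma_w .$$

*Let $T_{w,\kappa}$ be the set of $z\in\Gamma$ such that $Q(z-w)<0$ and $z$ is the midpoint of a null segment joining a point of $S_{w,\kappa}$ to a point of $\Gamma$. These sets are Borel, and countably many of them cover $\Gamma\setminus K$.*

*Proof.* Each $T_{w,\kappa}$ is a countable union of compact sets.

Let $z^*=(p^*,\sigma^*)\in\Gamma\setminus K$. By (H), there is $z_0=(p_0,\sigma_0)\in K$ with $Q(z_0-z^*)<0$. Since $p^*\in\operatorname{co}C_{\sigma^*}\setminus C_{\sigma^*}$, there is $b\ne0$ with $(p^*\pm b,\sigma^*)\in\Gamma$. Choose its sign so that $(\sigma_0-\sigma^*)\cdot b\ge0$.

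For $s\ge0$, let $z_s=(p_s,\sigma_s)\in\Gamma_{z_0}\subset\Lambda$ be determined by $\pi(z_s)=\pi(z_0)+sb$. Put $h(s)=(\sigma_s-\sigma^*)\cdot b$. The inequality $Q(z_s-z_0)\ge0$ reads

$$|\sigma_s-\sigma_0|^2\le s\big(h(s)-h(0)\big). \tag{3.3}$$

By (2.4), the function $Q(z_s-z^*)$ has a first zero $s_1>0$. By (3.3), $h(s_1)\ge h(0)\ge0$.

Suppose that $h(s_1)=0$. Then $h(0)=0$, and (3.3) gives $\sigma_{s_1}=\sigma_0$, hence $p_{s_1}=p_0+s_1b$. It follows that $Q(z_{s_1}-z^*)=Q(z_0-z^*)<0$, which is false. So $h(s_1)>0$.

For $s$ slightly smaller than $s_1$, the state $w=z_s$ therefore satisfies

$$Q(w-z^*)<0,\qquad Q\big(w-(p^*-b,\sigma^*)\big)=Q(w-z^*)+h(s)>0 .$$

Both inequalities are strict. We may thus take $w$ from a fixed countable dense subset of $\Lambda$, and then $z^*\in T_{w,\kappa}$ for some rational $\kappa>0$. □

**Lemma 3.5.** *Let $S\subset Z$ and $\gamma:S\to[0,1]$. Let $A\subset\Omega$ and $h:\Omega\to[0,1]$ be measurable, and let $z\in\mathcal H$. Suppose that for a.e. $x$, the state $z(x)$ is the barycenter of a laminate on $S$ for which the mean of $\gamma$ is at most $h(x)$. Then for every $q\in L^2$ and $\delta>0$ there is a simple $w:\Omega\to S$ with*

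$$\Delta(w,q)\le\Delta(z,q)+\delta,\qquad \int_A\gamma(w)\,dx\le\int_Ah\,dx+\delta .$$

*Proof.* Adding $(\nabla\varphi,\tau)$ to a field changes its defect by at most $\|\varphi\|_2$, provided $\varphi$ is Lipschitz, $\tau$ is bounded and divergence free, and both have compact support in $\Omega$. We build $w$ from such additions and from errors that are small in $\mathcal H$.

Consider first one splitting $\bar z=(1-t)z_0+tz_1$ of a constant state on an open set $O$. Since the segment is null and $n\ge2$, we can write $z_1-z_0=(s\nu,\beta)$ with $|\nu|=1$ and $\beta\perp\nu$. Let $\chi$ be $1$-periodic with $\chi'=1-t$ on $(0,t)$ and $\chi'=-t$ on $(t,1)$. Let $\zeta\in C_c^\infty(O;[0,1])$ equal $1$ on an open set of nearly full measure. Put

$$\omega=j^{-1}\zeta(x)\chi(j\nu\cdot x),\qquad\varphi=s\omega,\qquad\tau=(\nu\cdot\nabla\omega)\beta-(\beta\cdot\nabla\omega)\nu .$$

Then $\operatorname{div}\tau=0$, and $\varphi\to0$ uniformly as $j\to\infty$. For large $j$, the field $\bar z+(\nabla\varphi,\tau)$ is bounded independently of $\zeta$. It equals $z_0$ and $z_1$ on open sets whose relative measures are as close as we wish to $1-t$ and $t$. Repeating this on those open sets realizes any laminate, with arbitrarily small errors in the weights and in $\mathcal H$.

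In general, approximate $(z,h,\mathbf 1_A)$ in $\mathcal H\times L^1\times L^1$ by a simple field whose values are taken at points where the hypothesis holds. Approximate its level sets in measure by disjoint finite unions of open cubes. Apply the construction on each cube, and let $w$ equal a fixed point of $S$ on the remaining set of small measure. □

We now introduce the space in which the category argument takes place. Put $e_1=\min\{e,1\}$. For $q\in L^2(\Omega)$, define

$$J(q)=\lim_{\delta\downarrow0}\ \inf\Big\{\int_\Omega e_1(w)\,dx:\ w:\Omega\to K\text{ simple},\ \Delta(w,q)<\delta\Big\},$$

with $\inf\emptyset=\infty$. Let $X=\{J<\infty\}=\{J\le|\Omega|\}$, with the metric of $L^2$.

Since $\Delta$ is Lipschitz in $q$, the functional $J$ is lower semicontinuous, and $X$ is closed. By Lemma 3.3, $X$ is a bounded subset of $\mathcal A$ in $W^{1,m}$. Hence $X$ is compact. By Lemma 3.5, $q\in X$ whenever $(q,\sigma)$ is an equilibrium with states in $\Lambda$. In particular, Lemma 3.2 shows that $X\ne\emptyset$.

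**Lemma 3.6.** *There is $q\in X$ with the following property. Let $y_j,w_j:\Omega\to\Lambda$ be simple, with $y_j(x)\in\Gamma_{w_j(x)}$ a.e. and $\Delta(y_j,q)\to0$. Then there are equilibria $(q_j,\sigma_j)$ whose state fields satisfy $z_j(x)\in\Gamma_{w_j(x)}$ a.e., and*

$$q_j\to q\ \text{ in }L^2,\qquad\nabla q_j\to\nabla q\ \text{ in }L^1,\qquad Q(z_j-y_j)\to0\ \text{ in }L^1 .$$

*Proof.* Convergence in $X$ implies weak convergence in $W^{1,m}$. So mollifying the gradient, extended by zero, defines continuous maps $X\to L^1$. These converge pointwise to $\nabla:X\to L^1$. By Baire's theorem, a pointwise limit of continuous maps on a nonempty complete metric space has a point of continuity. Let $q$ be such a point.

Take the equilibria from Lemma 3.2. Their states lie in $\Lambda$, so $q_j\in X$. Since $\Gamma_{w_j(x)}$ is monotone, $Q(z_j-y_j)\ge0$ a.e. Thus (3.2) gives the first and third limits. The second follows from the choice of $q$. □

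**Theorem 3.1.** *Assume (W1)–(W2), and also (W3) if $\varepsilon=\infty$. The following are equivalent.*

1. *For all data, the energy (2.1) has an $(r,\varepsilon)$-minimizer.*
2. *It has one whenever $V=W^{1,m}(\Omega)$, $f$ is affine and $g$ is constant.*
3. *Condition (H) holds.*

*Every $(r,\varepsilon)$-minimizer satisfies (2.5), and is therefore a strict local minimizer of radius $r$.*

*Proof.* In view of Lemma 2.1 and Theorem 2.1, it remains to show that (3) implies (1). Fix the data, and let $q$ be given by Lemma 3.6.

**Step 1. Reduction to states in $K\cup\Gamma$.** Choose simple fields $w_j:\Omega\to K$ with $\Delta(w_j,q)\to0$ and $\int e_1(w_j)\to J(q)$. Apply Lemma 3.6 with $y_j=w_j$ to obtain $q_j$ and $z_j=(\nabla q_j,\sigma_j)$.

Let $t_j(x)$ be the largest $t$ in a representation (3.1) of $z_j(x)\in\Gamma_{w_j(x)}$. By the last assertion of Lemma 3.1, it exists and is measurable. The state $z_j(x)$ is the barycenter of a laminate on $K$ that gives weight $1-t_j(x)$ to $w_j(x)$ and the remaining weight to $\{e=0\}$. Lemma 3.5 therefore gives

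$$J(q_j)\le\int_\Omega(1-t_j)\,e_1(w_j)\,dx .$$

On the other hand, $J(q)\le\liminf J(q_j)$. It follows that

$$\int_\Omega t_j\,e_1(w_j)\,dx\to0. \tag{3.4}$$

Consider the closed set of triples $(w,z,t)$ in (3.1) with $w\in K$. On it, the continuous function $t\,e_1(w)$ vanishes only where $z\in K\cup\Gamma$. Indeed, $t=0$ gives $z=w$, while $e(w)=0$ gives $w\in\Gamma$ and $\Gamma_w=\Gamma$. The fields $w_j$ and $z_j$ are bounded in $\mathcal H$. By compactness and (3.4),

$$\operatorname{dist}(z_j,K\cup\Gamma)\to0\quad\text{in measure}.$$

Pass to a subsequence along which this convergence and $\nabla q_j\to\nabla q$ hold a.e. The fibers of $Z$ are locally bounded, so $\sigma_j(x)$ is bounded for a.e. $x$, and its cluster points lie in $(K\cup\Gamma)(\nabla q(x))$. Hence there are numbers $\delta_j\to0$ such that

$$|\nabla q_j-\nabla q|+\operatorname{dist}\big(\sigma_j,(K\cup\Gamma)(\nabla q)\big)\le\delta_j \tag{3.5}$$

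outside sets whose measures tend to zero.

**Step 2. Exclusion of $\Gamma\setminus K$.** Where $\nabla q(x)\in D$, condition (W2) says that $\Gamma$ contains exactly one state with this gradient. Call it $z^*(x)$. Define

$$\Omega_1=\{x:\nabla q(x)\in D,\ z^*(x)\notin K\},\qquad E_j=\{x\in\Omega_1:|z_j(x)-z^*(x)|\le\delta_j\}.$$

We claim that $|E_j|\to0$.

Suppose not. By the countable covering in Lemma 3.4, there are $w\in\Lambda$ and $\kappa,c>0$ such that the set $A=\{x\in\Omega_1:z^*(x)\in T_{w,\kappa}\}$ satisfies $|E_j\cap A|\ge c$ along a subsequence.

Replace $z_j$ by $z^*$ on $E_j\cap A$. The resulting field takes values in $\Lambda$, and its defect relative to $q$ tends to zero. On $E_j\cap A$, its values have laminates on $\Gamma$ giving weight at least $1/2$ to $S_{w,\kappa}$. Elsewhere we use the trivial laminate. Apply Lemma 3.5 with

$$S=\Lambda,\qquad\gamma=1-\mathbf 1_{S_{w,\kappa}},\qquad h=1-\tfrac12\mathbf 1_{E_j\cap A}.$$

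We obtain simple fields $y_j:\Omega\to\Lambda$ with $\Delta(y_j,q)\to0$, such that

$$G_j=\{x\in A:y_j(x)\in S_{w,\kappa}\}\quad\text{satisfies}\quad|G_j|\ge c/3 .$$

Let $w_j'=w$ on $G_j$ and $w_j'=y_j$ elsewhere. Then $y_j(x)\in\Gamma_{w_j'(x)}$. Lemma 3.6 gives equilibrium state fields $z_j'=(\nabla q_j',\sigma_j')$ with $z_j'(x)\in\Gamma_{w_j'(x)}$. Along a further subsequence,

$$\nabla q_j'\to\nabla q\quad\text{and}\quad Q(z_j'-y_j)\to0\qquad\text{a.e.}$$

The points that belong to infinitely many $G_j$ form a set of measure at least $c/3$. Choose such a point $x$ at which all the above a.e. statements hold, and consider only the indices with $x\in G_j$.

Write $z_j'(x)=(1-t_j')w+t_j'y_j'$ as in (3.1). Since $Q(\cdot-y_j(x))$ is affine on null segments and $\Gamma$ is monotone,

$$Q\big(z_j'(x)-y_j(x)\big)=(1-t_j')\,Q\big(w-y_j(x)\big)+t_j'\,Q\big(y_j'-y_j(x)\big)\ge(1-t_j')\kappa .$$

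Thus $t_j'\to1$. Any cluster point of the bounded sequence $z_j'(x)$ therefore lies in $\Gamma\cap\Gamma_w$ and has gradient component $\nabla q(x)$. It must equal $z^*(x)$. Monotonicity of $\Gamma_w$ now gives $Q(z^*(x)-w)\ge0$, contradicting $z^*(x)\in T_{w,\kappa}$. The claim follows.

**Step 3. Passage to the limit.** Outside $\Omega_1$ we have $\Gamma(\nabla q)\subset K(\nabla q)$, because $e=0$ at states of $\Gamma$ whose gradient is not in $D$. By (3.5) and Step 2, along a subsequence,

$$\operatorname{dist}\big(\sigma_j,K(\nabla q)\big)\to0\quad\text{a.e.}$$

We may also assume that $\sigma_j\rightharpoonup\sigma$ in $L^{m'}$. Then $(q,\sigma)$ is an equilibrium. The fibers of $K$ are closed and convex, so Mazur's lemma gives $\sigma\in K(\nabla q)$ a.e. By Lemma 2.1, $q$ is an $(r,\varepsilon)$-minimizer. □

## 4. The critical radius and the fusion model

In this section $\varepsilon$ is finite, and only (W1)–(W2) are assumed. Define $r^*(W)$ as the supremum of the radii $r$ for which $(r,\varepsilon)$-minimizers exist for all data and all $\varepsilon>0$, with $\sup\emptyset=0$.

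Inequality (1.2) persists when $r$ decreases or $\varepsilon$ increases. So for each $r<r^*(W)$ and all data, $E$ has a minimizing sequence consisting of strict local minimizers of radius $r$. The next two lemmas relate (H) to the contact sets.

**Lemma 4.1.** *Let $z^*=(p^*,\sigma^*)\in\Gamma$. Suppose that a nonempty compact set $C'\subset C_{\sigma^*}$ satisfies $\operatorname{dist}(C',C_{\sigma^*}\setminus C')>r$ and $p^*\notin\operatorname{co}C'$. Then for every $\varepsilon>0$ there is $z\in K_{r,\varepsilon}$ with $Q(z-z^*)<0$.*

*Proof.* Choose $\xi$ with $\xi\cdot(c-p^*)<0$ for all $c\in C'$. Choose $r'>r$ such that the closed $r'$-neighborhood $N$ of $C'$ meets $C_{\sigma^*}$ only in $C'$. For $t>0$, let $p_t$ minimize $W(p)-(\sigma^*+t\xi)\cdot p$ over $N$, and put $z_t=(p_t,\sigma^*+t\xi)$.

As $t\downarrow0$, we have $\operatorname{dist}(p_t,C')\to0$ and $e(z_t)\to0$. For small $t$, the ball $\overline B(p_t,r)$ lies in $N$, and so $z_t\in K_{r,\varepsilon}$. Moreover, $Q(z_t-z^*)=t\,\xi\cdot(p_t-p^*)<0$. □

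**Lemma 4.2.** *Let $r<r^*(W)$, and let $z^*=(p^*,\sigma^*)\in\Gamma$ with $p^*\in D$. Then there are $\varepsilon_j\downarrow0$ and $z_j=(p_j,\sigma_j)\in K_{r,\varepsilon_j}$ such that*

$$Q(z_j-z^*)<0,\qquad\sigma_j\to\sigma^*,\qquad\operatorname{dist}(p_j,C_{\sigma^*})\to0 .$$

*Proof.* For $\varepsilon_j<e(z^*)$ we have $z^*\notin K_{r,\varepsilon_j}$. Theorem 3.1 then gives $z_j\in K_{r,\varepsilon_j}$ with $Q(z_j-z^*)<0$. Now

$$Q(z_j-z^*)+e(z_j)=e(p_j,\sigma^*)+\big[W^{**}(p^*)+W^*(\sigma_j)-p^*\cdot\sigma_j\big],$$

and the left side is less than $\varepsilon_j$. The two terms on the right are nonnegative, continuous and coercive functions of $p_j$ and $\sigma_j$, respectively. Their zero sets are $C_{\sigma^*}$ and, by (W2), $\{\sigma^*\}$. □

For an isotropic potential $W(p)=\psi(|p|)$ and $k>0$, put $I_k=\operatorname{argmin}_{t\ge0}[\psi(t)-kt]$. A *gap* of $I_k$ is a component of $\operatorname{co}I_k\setminus I_k$. Let $d(k)$ be the length of the longest gap, with $d(k)=0$ if there is none.

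**Theorem 4.1.** *Let $W(p)=\psi(|p|)$ satisfy (W1), with $\psi$ nondecreasing. Then*

$$r^*(W)=\inf\{d(k):k>0,\ d(k)>0\},\qquad\text{where }\inf\emptyset=\infty .$$

*Proof.* Recall that (W2) is automatic here. The set $C_0$ is convex, and $C_{k\nu}=I_k\nu$ for $k>0$ and $|\nu|=1$.

Let $r$ be smaller than the infimum, and let $(p^*,\sigma^*)\in\Gamma\setminus K$. Then $C_{\sigma^*}$ is not convex, so it has a gap longer than $r$. This gap divides $C_{\sigma^*}$ into two compact sets with disjoint convex hulls. Lemma 4.1 applies to at least one of them. Hence (H) holds for every $\varepsilon>0$, and $r\le r^*(W)$.

Conversely, suppose that $0<d(k)<r<r^*(W)$. Take $t^*$ in a gap of $I_k$ and a unit vector $\nu$. Apply Lemma 4.2 to $z^*=(t^*\nu,k\nu)$.

If $p_j\ne0$, stability of $z_j$ makes $p_j$ a local maximizer of $p\mapsto\sigma_j\cdot p$ on the sphere $|p|=|p_j|$. So in all cases $z_j=(t_j\nu_j,s_j\nu_j)$ with $t_j,s_j\ge0$ and $|\nu_j|=1$. Consequently

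$$(t_j-t^*)(s_j-k)\le Q(z_j-z^*)<0 .$$

Along a subsequence, $t_j\to\bar t\in I_k$. All gaps of $I_k$ are shorter than $r$. Hence there is $t'\in I_k$ on the same side of $\bar t$ as $t^*$, with $0<|t'-\bar t|<r$. For large $j$ we have $|t'-t_j|<r$ and $(s_j-k)(t'-t_j)>0$. Stability gives

$$\psi(t')-\psi(t_j)\ge s_j(t'-t_j)>k(t'-t_j),$$

which contradicts $t'\in I_k$. □

In particular, $r^*(W)>0$ whenever $[0,\infty)$ splits into finitely many intervals on which $\psi$ is convex or concave. Indeed, each gap contains a junction point or lies in a concave piece, and a concave piece contains at most one gap. This covers $\psi(t)=\phi(t)+\eta t^2$ with $\eta>0$, when $\phi$ is $\phi_a$, $\ln(1+t^2)$, $t^2/(1+t^2)$, $\min\{t^2,1\}$, or $t^\beta$ with $0<\beta<1$.

**Theorem 4.2.** *Let $W$ satisfy (W1)–(W2), and put*

$$d(W)=\inf\{|c-c'|:\ c\ne c',\ c,c'\in C_\sigma\text{ for some }\sigma\}.$$

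*Then $r^*(W)\ge d(W)$. Equality holds if every $C_\sigma$ is affinely independent.*

*Proof.* For $r<d(W)$, condition (H) follows from Lemma 4.1 with $C'$ a single point. This proves the inequality.

Now assume affine independence, and suppose that distinct $c,c'\in C_\sigma$ satisfy $|c-c'|<r<r^*(W)$. Choose $\xi_s$, affine in $s\in[-1,1]$, with $\xi_s\cdot(c'-c)=s$ and $\xi_s\cdot(c''-c)=-2$ for all other $c''\in C_\sigma$.

If $t_j\downarrow0$ and $s_j\to s$, then by monotonicity every cluster point of the sets $C_{\sigma+t_j\xi_{s_j}}$ maximizes $p\mapsto\xi_s\cdot p$ on $C_\sigma$. Take small disjoint balls $B\ni c$ and $B'\ni c'$ whose union has diameter less than $r$. For a sufficiently small $t$, all the sets $C_{\sigma+t\xi_s}$ lie in $B\cup B'$. The one with $s=-1$ lies in $B$, and the one with $s=1$ lies in $B'$. By upper semicontinuity and connectedness, one of them meets both balls. Call it $C_{\sigma^*}$.

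Apply Lemma 4.2 at a point $p^*\in\operatorname{co}C_{\sigma^*}\setminus C_{\sigma^*}$. Both $p_j$ and $C_{\sigma_j}$ approach $C_{\sigma^*}$, whose diameter is less than $r$. Hence $C_{\sigma_j}\subset\overline B(p_j,r)$ for large $j$. Stability then forces $e(z_j)=0$, so $z_j\in\Gamma$. This contradicts $Q(z_j-z^*)<0$. □

Theorem 4.2 distinguishes potentials with the same wells. For $W=(p_1^2-1)^2+p_2^4$, the contact sets with more than one point are $\{(\pm1,s)\}$, so $r^*=2$. For $W=(|p|^2-1)^2+4p_2^2$ on $\mathbb R^2$, they are $\{(\pm\sqrt{1-s^2},s)\}$ with $|s|<1$, so $r^*=0$.

We return to (1.1), with $a,\lambda,\alpha>0$ and $0<\eta<1/(2a)$. Let $\psi(t)=\phi_a(t)+\eta t^2$ and $b=\sqrt{a/(2\eta)}$. The derivative $\psi'$ increases on $[0,a]$, decreases on $[a,b]$ and increases afterwards. So there is exactly one gap $(\theta_1,\theta_2)$, and $0<\theta_1<a<b<\theta_2$. Its endpoints satisfy the common tangent equations [20, (2.6)].

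**Corollary 4.1.** *For the energy (1.1) on $W^{1,2}(\Omega)$, with these parameters, the following hold.*

*(a) Let $u,v\in L^2(\Omega)$, $0<r<\theta_2-\theta_1$ and $\varepsilon>0$. There is $q\in W^{1,2}(\Omega)$ such that, for all $\varphi\in W^{1,2}(\Omega)$,*

$$E(q+\varphi)\ge E(q)+\frac{\lambda+\alpha}{2}\|\varphi\|_2^2-\varepsilon\big|\{|\nabla\varphi|>r\}\big| .$$

*It solves the Euler–Lagrange equation with the Neumann condition in the weak sense, and $\psi(|\nabla q|)\le\psi^{**}(|\nabla q|)+\varepsilon$ a.e. If $u-v$ is bounded, then a.e.*

$$\frac{\alpha}{\lambda+\alpha}\operatorname{ess\,inf}(u-v)\le q\le\frac{\alpha}{\lambda+\alpha}\operatorname{ess\,sup}(u-v).$$

*(b) On $\Omega=(0,1)^2$ there are bounded $u,v$ for which $E$ has no global minimizer. For these images and each $r>\theta_2-\theta_1$, there is no $(r,\varepsilon)$-minimizer once $\varepsilon$ is small enough.*

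*Proof.* (a) Theorem 4.1 gives $r^*=\theta_2-\theta_1$, and Lemma 2.1 gives the inequality. Since $W\in C^1$, stable states satisfy $\sigma=\nabla W(p)$, which gives the equation. They also satisfy $W(p)-W^{**}(p)\le e(p,\sigma)\le\varepsilon$. For the last bounds, test the equation with $(q-\operatorname{ess\,sup}f)_+$ and $(\operatorname{ess\,inf}f-q)_+$, and use $\nabla W(p)\cdot p\ge0$.

(b) Take a smooth nondecreasing function $h$ on $(0,1)$ whose derivative has compact support and takes a value in $(\theta_1,\theta_2)$. Put

$$q^*(x)=h(x_1),\qquad f=q^*-\mu^{-1}\,\partial_1\big[(\psi^{**})'(h'(x_1))\big].$$

The function $(\psi^{**})'$ is Lipschitz, so $f$ is bounded. Let $v=0$ and $u=\mu f/\alpha$.

Then $q^*$ solves the Euler–Lagrange equation of the strictly convex relaxed energy $E^{**}$, and is its unique minimizer. By relaxation, $\inf E=\min E^{**}$, so a minimizer of $E$ would equal $q^*$. But $E(q^*)>E^{**}(q^*)$. Hence $E$ has no minimizer.

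Finally, let $r>\theta_2-\theta_1$. We show that $K_{r,\varepsilon}=\{e=0\}$ for small $\varepsilon$. Otherwise there are $\varepsilon_j\to0$ and states $(p_j,\nabla W(p_j))\in K_{r,\varepsilon_j}$ with positive excess. They satisfy $\theta_1<|p_j|<\theta_2$, and any $c_j\in C_{\nabla W(p_j)}$ satisfies $|c_j-p_j|>r$. In the limit, one contact set contains two points at distance at least $r$, which is impossible.

By Lemma 2.1 and the identity in its proof, an $(r,\varepsilon)$-minimizer would therefore be a global minimizer. □

## 5. Conclusions

Under (W1)–(W2), condition (H) characterizes the scalar models (2.1) that have $(r,\varepsilon)$-minimizers for all data. Under (W3), it also characterizes the existence of weak local minimizers of a prescribed radius. For nondecreasing isotropic potentials and for affinely independent contact sets, the critical radius can be read off from the contact points of supporting planes.

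For the fusion model (1.1), the quadratic term does not ensure that the infimum is attained. It does ensure a minimizing sequence of strict local minimizers with any fixed radius below $\theta_2-\theta_1$.

The proof uses the fidelity term and is not constructive. It does not establish regularity of the edge set, and it does not show that the augmented Lagrangian method of [20] finds these local minimizers.
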